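# Limits on the $L^2$-Accuracy of Randomized Time Integration for Hamiltonian MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stratified Monte Carlo (sMC) integrator of Bou-Rabee and Marsden approximates the Hamiltonian flow of a potential $U$ with $L^2$-error $O(N^{-3/2})$ from $N$ gradient evaluations, if $\nabla U$ is $L$-Lipschitz and the duration $T$ is $O(L^{-1/2})$. We show how far these two hypotheses can be relaxed. Our lower bounds cover all adaptive randomized integrators that make $N$ local queries to a $K$-strongly convex potential in dimension $d\ge2$. The error is pathwise, averaged over equilibrium initial conditions, and worst case over $U$.

At fixed duration, there is a threshold at the modulus of continuity $r\log^2(1/r)$ for $\nabla U$. For moduli of smaller order, sMC has error at most $N^{-3/2+o(1)}$. For moduli of larger order, no integrator has a positive order of accuracy. For Hölder gradients of any exponent below one, the error is at least a negative power of $\log N$. For Lipschitz gradients with $L/K$ above an absolute constant, the error is at least $c\sqrt d\,\min(K^{-1/2},T/\log N)$ whenever $2\le N\le e^{c\sqrt LT}$. The proofs use a smooth, strongly convex planar potential whose flow is chaotic on a set of positive Boltzmann-Gibbs measure.

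## 1. Introduction

Hamiltonian Monte Carlo (HMC) samples a distribution $\mu(dx)\propto e^{-U(x)}dx$ on $\mathbb R^d$ by repeatedly drawing a Gaussian velocity and following the dynamics
$$\frac{d}{dt}q_t=p_t,\qquad \frac{d}{dt}p_t=-\nabla U(q_t) \tag{1}$$
for a duration $T$. In practice (1) is replaced by a time integrator, whose $L^2$-error is the usual starting point for bounding the bias of the sampler.

Bou-Rabee and Marsden [5] proved that evaluating the force at a random time in each step gives $L^2$-accuracy of order $3/2$. Their result requires only that $\nabla U$ be $L$-Lipschitz and that $LT^2\le1/8$. This paper concerns rougher targets and longer durations.

We work throughout in a setting that favors the integrator. The potential is strongly convex, the initial condition is drawn from equilibrium, and a query reveals all local information about $U$ at a point.

### 1.1. State of the Art

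The stratified Monte Carlo (sMC) integrator of [5] is a Hamiltonian relative of the randomized midpoint method of Shen and Lee [21]. With step size $h$ and initial condition $(x,v)$, its $L^2$-error is at most
$$71\,(|v|+\sqrt L\,|x|)\,L^{1/4}h^{3/2}\qquad\text{if } LT^2\le 1/8; \tag{2}$$
see [5, Lemma 7]. The bias bound of [5] uses (2) only after averaging it over equilibrium. Bou-Rabee and Kleppe [4] obtain higher orders for smoother potentials.

The order $3/2$ is optimal in related settings. For general initial value problems, see Kacewicz [13] and Heinrich and Milla [10]. The closest result to ours is due to Cao, Lu and Wang [7]. They show that, for underdamped Langevin dynamics on a fixed time interval, the best strong error achievable with $N$ queries is
$$\Theta(\sqrt d\,N^{-3/2}).$$
They leave open the sharp dependence on the time horizon and the condition number. Lower bounds on the sampling cost of particular schemes appear in [3, 8].

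Two developments suggest that (2) might extend much further. First, for vector fields that are $\alpha$-Hölder in time and Lipschitz in the state, randomized integrators have order $\alpha+1/2$ [2, 15]. One might expect a similarly gradual loss for $\alpha$-Hölder gradients, at least for convex $U$ and typical initial conditions. Second, exact HMC with random durations of order $K^{-1/2}$ converges at an accelerated rate [17, 19]. One might hope to approximate such trajectories at a cost polynomial in $L/K$.

Very slow strong convergence is known for specially constructed stochastic differential equations [12], but those examples have no convex Hamiltonian structure. This leaves the following question. *For strongly convex potentials at equilibrium, how rough can the force be, and how long the duration, before every randomized integrator fails?*

### 1.2. Short Summary of Main Results

Let $d\ge2$. Consider $K$-strongly convex potentials whose gradient has modulus of continuity $\omega$, where $\omega$ is non-decreasing and $\omega(r)/r$ is non-increasing and at least $2K$. Let $\mathcal E_N$ be the smallest worst-case $L^2$-error in $q_T$, at equilibrium, that a randomized integrator can achieve with $N$ local queries.

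Theorem 9 locates a threshold in the roughness. For fixed $d$, $K$ and $T$,
$$\lim_{r\downarrow 0}\frac{\omega(r)}{r\log^2(1/r)}=\begin{cases}0&\Longrightarrow\quad \mathcal E_N\le N^{-3/2+o(1)},\\ \infty&\Longrightarrow\quad \mathcal E_N\ge N^{-o(1)}.\end{cases}$$
The upper bound is achieved by sMC itself. For the Hölder modulus $\omega(r)=L\max(r,r^\alpha)$ with $0<\alpha<1$, we obtain
$$\mathcal E_N\ge c\,\sqrt d\,(\log N)^{-6/(1-\alpha)}.$$
Thus the best order is zero, however close $\alpha$ is to one.

Theorem 7 treats the duration. If $\omega(r)=Lr$ and $L/K$ exceeds an absolute constant, then
$$\mathcal E_N\ge c\sqrt d\,\min\Big(\frac1{\sqrt K},\frac T{\log N}\Big)\qquad\text{for }2\le N\le e^{c\sqrt L\,T}.$$
In particular, at $T=K^{-1/2}$, an error of $\varepsilon\sqrt{d/K}$ with $\varepsilon<c$ requires
$$\exp\Big(c\,\min\big(\varepsilon^{-1},\sqrt{L/K}\big)\Big)\quad\text{queries}.$$

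The proofs have two ingredients. The first is a strongly convex potential whose flow has positive entropy on a whole interval of energies. The second is a perturbation supported on two very thin strips. The delays caused by the two strips cancel exactly, except once for a trajectory that starts between them. An integrator that misses the strips therefore misses one tiny phase shift, which the flow then amplifies.

These lower bounds concern the approximation of trajectories. They do not bound the bias of unadjusted HMC or the complexity of sampling, since errors in distribution can be much smaller than pathwise errors [8]. The constants are not made explicit, and the worst potential may depend on $N$.

### 1.3. Organization of the Paper

Section 2 defines the model, states the lemmas, and derives Theorems 7 and 9 from them. Section 3 proves the lemmas.

## 2. Lower bounds for randomized time integration

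### 2.1. Notation

For $z=(x,v)$, let $\varphi^U_t(z)=(q^U_t(z),p^U_t(z))$ be the flow of (1), and let $H^U(z)=U(x)+|v|^2/2$. The Boltzmann-Gibbs distribution is $\mu^U_{BG}\propto e^{-H^U}dz$. The letters $c,C$ denote positive constants that may change between lines.

We fix the smooth step function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and equals $(1+e^{1/s-1/(1-s)})^{-1}$ for $0<s<1$. Differentiation gives
$$\chi'\ge 8\chi(1-\chi)\ge4\min(\chi,1-\chi). \tag{3}$$

### 2.2. Definition of a Randomized Time Integrator

**Definition 1.** An *$N$-query integrator* $\mathcal A$ receives an initial condition $z$ and an independent random seed. It adaptively selects at most $N$ points of $\mathbb R^d$ and learns the germ of $U$ at each. In particular, it learns $U$ and all existing derivatives there. It returns a point $\mathcal A(U,z)\in\mathbb R^d$. Apart from measurability, its computations are unrestricted.

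The sMC integrator is an example. Let $h=T/N$, and let $\mathcal U_k\sim\operatorname{Uniform}(kh,(k+1)h)$ be independent. Starting from $(\tilde Q_0,\tilde P_0)=z$, sMC iterates
$$\tilde Q_{k+1}=\tilde Q_k+h\tilde P_k+\tfrac{h^2}{2}\tilde F_k,\qquad \tilde P_{k+1}=\tilde P_k+h\tilde F_k,\qquad \tilde F_k=-\nabla U\big(\tilde Q_k+(\mathcal U_k-kh)\tilde P_k\big),$$
and returns $\tilde Q_N$.

### 2.3. Assumptions

**Assumption 2.** Let $K>0$. The modulus $\omega:(0,\infty)\to(0,\infty)$ is non-decreasing, and $L_\omega(r):=\omega(r)/r$ is non-increasing and at least $2K$. The potential $U\in C^1(\mathbb R^d)$ satisfies:

- **A.1** $\min U=U(0)=0$.
- **A.2** $\nabla U$ is locally Lipschitz, and $|\nabla U(x)-\nabla U(y)|\le\omega(|x-y|)$ for all $x\ne y$.
- **A.3** $U$ is $K$-strongly convex.

The local Lipschitz condition carries no uniform constant. It only ensures that the flow is well defined. We study
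$$\mathcal E_N:=\inf_{\mathcal A}\ \sup_U\ \Big(E_{z\sim\mu^U_{BG}}\big|\mathcal A(U,z)-q^U_T(z)\big|^2\Big)^{1/2}.$$
Here $\mathcal A$ ranges over $N$-query integrators, $U$ ranges over potentials satisfying A.1–A.3, and the expectation includes the seed.

### 2.4. A Hard Instance in the Plane

Let $I_1(x,v)=(x_1^2+v_1^2)/2$, and let $\psi_s$ be its Hamiltonian flow. Thus $\psi_s$ multiplies $x_1+iv_1$ by $e^{-is}$ and fixes $(x_2,v_2)$.

For the potential $U_\star$ below we drop the superscripts. We write $M_E=\{H=E\}$, and we let $\lambda_E$ be the Liouville measure on $M_E$, so that $dz=\lambda_E(dz)\,dE$.

**Lemma 3 (A Chaotic Strongly Convex Potential).** There are $U_\star\in C^\infty(\mathbb R^2)$ and constants $K_\star,L_\star>0$ and $\nu,\epsilon\in(0,1/4)$ such that $2K_\star\preceq\nabla^2U_\star\preceq L_\star/2$ and the following hold.

(a) $U_\star(0)=0$, and $U_\star(x)=|x|^2/2$ whenever $|x_1|\le\nu$ and $U_\star(x)\le2$.

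(b) Let $B=\{|x_1|<\nu/4,\ v_1>1/2,\ H<3/2\}$. For each $E$ with $|E-1|<\epsilon$, there are a non-empty relatively open set $O_E\subset M_E\cap B$ and a time $a>0$ with $\varphi_a(O_E)\subset B$. The largest Lyapunov exponent is positive $\lambda_E$-almost everywhere on $O_E$, and the Poisson bracket $\{I_1,I_1\circ\varphi_a\}$ has no zero on $O_E$.

Lyapunov exponents describe infinitesimal perturbations. The next lemma shows that exponentially small phase shifts cause separations of order one. Define the pseudometric
$$D_n(z,z')=\frac1n\int_n^{2n}|q_t(z)-q_t(z')|\,dt .$$

**Lemma 4 (Sensitivity to a Phase Shift).** There is $\gamma>0$ such that
$$\liminf_{n\to\infty}\ e^{\gamma n}\int_0^{e^{-\gamma n}}\!\!\int_B D_n(z,\psi_sz)\,dz\,ds>0 .$$

Such a shift can be produced by a change of the potential that is hard to find.

**Lemma 5 (A Hidden Phase Shift).** There are $c,C>0$ with the following property. For every sufficiently small $b>0$, there is a random $W\in C^\infty(\mathbb R^2)$, vanishing on $\{|x_1|\le\nu/2\}\cup\{|x|\ge4\}$, such that:

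(a) $\|W\|_{C^2}\le Cb^{1/4}$, and $P(x\in\operatorname{supp}W)\le Cb^{1/4}$ for every $x$.

(b) For every $z\in B$ there is a random variable $s$, whose law dominates $c\cdot\operatorname{Uniform}(0,b)$, with
$$\sup_{t\ge0}\big|q_t^{U_\star+W}(z)-q_t(\psi_sz)\big|\le Cb^{1/4}.$$

The three lemmas are proved in Sections 3.1–3.3.

**Proposition 6 (Hard Instance).** There are absolute constants $c_0>0$ and $C_0\ge2$ with the following property. Let $N\ge2$ and $n\ge C_0\log N$ be integers. Then there are $t\in[n,2n]$ and a random $V\in C^\infty(\mathbb R^2)$ such that every $N$-query integrator satisfies
$$E\int_B\big|\mathcal A(V,z)-q^V_t(z)\big|^2dz\ge c_0 .$$
Moreover, $K_\star\preceq\nabla^2V\preceq L_\star$, and $V=U_\star$ on $\{|x_1|\le\nu/2\}\cup\{|x|\ge4\}$.

*Proof.* Take $W$ from Lemma 5 with $b=e^{-\gamma n}$. If $C_0$ is large, then $n$ is large and $Nb^{1/4}$ is small, uniformly in $N\ge2$. By Lemmas 4 and 5(b), some $t\in[n,2n]$ satisfies
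$$E\int_B\big|q^{U_\star+W}_t(z)-q_t(z)\big|\,dz\ge c.$$
The integrand is bounded by an absolute constant, by conservation of energy.

Fix $z$ and the seed, and run $\mathcal A$ on $U_\star$. With probability at least $1-CNb^{1/4}$ over $W$, no query lies in $\operatorname{supp}W$. On that event, $\mathcal A(U_\star+W,z)=\mathcal A(U_\star,z)$. The triangle inequality gives
$$E\int_B\Big(\big|\mathcal A(U_\star,z)-q_t(z)\big|+\big|\mathcal A(U_\star+W,z)-q_t^{U_\star+W}(z)\big|\Big)dz\ge c-CNb^{1/4}\ge c/2 .$$
Let $V$ be $U_\star$ or $U_\star+W$ with equal probabilities, and apply the Cauchy-Schwarz inequality. The Hessian bounds follow from Lemma 5(a). ∎

### 2.5. Lower Bound in the Duration

**Theorem 7 (Exponential Cost of Long Durations).** There are absolute constants $c,C>0$ such that the following holds. Let $d\ge2$ and $T>0$, and let $\omega(r)=Lr$ with $L\ge CK$. Then
$$\mathcal E_N\ge c\sqrt d\,\min\Big(\frac1{\sqrt K},\frac T{\log N}\Big)\qquad\text{for all }2\le N\le e^{c\sqrt L\,T}.$$

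*Proof.* Apply Proposition 6 with $n=\lceil\max(C_0\log N,\,T\sqrt{K/K_\star})\rceil$, and put $\Lambda=(t/T)^2$. Then
$$K/K_\star\le\Lambda\le16\max\big(C_0^2T^{-2}\log^2N,\ K/K_\star\big). \tag{4}$$
For suitable $c$ and $C$, the hypotheses give $\Lambda L_\star\le L$.

Split the coordinates into $\lfloor d/2\rfloor$ pairs $x^{(j)}$, and let $V_j$ be independent copies of $V$. Set
$$U(x)=\sum_jV_j\big(\sqrt\Lambda\,x^{(j)}\big),$$
adding $Kx_d^2/2$ if $d$ is odd. This potential satisfies A.1–A.3. The $j$-th block of $q^U_T$ is $\Lambda^{-1/2}q_t^{V_j}(z_j)$, where $z_j=(\sqrt\Lambda x^{(j)},v^{(j)})$.

At equilibrium, the pairs $(V_j,z_j)$ are independent. Given $V_j$, the density of $z_j$ on $B$ is at least $K_\star(2\pi)^{-2}e^{-3/2}$.

Fix $j$, and regard the other blocks as part of the seed. An integrator for $U$ then yields an $N$-query integrator for $V_j$. By Proposition 6, the mean squared error in block $j$ is at least $c/\Lambda$. Summing over $j$ gives $\mathcal E_N^2\ge cd/\Lambda$, and (4) completes the proof. ∎

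### 2.6. Threshold in the Roughness

The upper bound comes from the following extension of (2), proved in Section 3.4.

**Lemma 8 ($L^2$-Accuracy of sMC for a General Modulus).** Suppose that Assumption 2 holds. Let $h=T/N\le1$ and $L_h:=L_\omega(h^2)\le h^{-2}$. Then
$$\Big(E_{z\sim\mu_{BG}^U}\big|\tilde Q_N-q_T^U(z)\big|^2\Big)^{1/2}\le C\sqrt{d\,L_h}\;e^{3\sqrt{L_h}\,T}\,h^{3/2},$$
where $C$ depends only on $K$ and $\omega(1)$.

For $\omega(r)=Lr$, this shows that the exponential scale in Theorem 7 is the right one. Fix $K$ and $L\ge CK$, and fix a small $\varepsilon>0$. As $T\to\infty$, the least $N$ with $\mathcal E_N\le\varepsilon\sqrt{d/L}$ satisfies $\log N=\Theta(\sqrt L\,T)$.

**Theorem 9 (Roughness Threshold).** Fix $d\ge2$ and $T>0$, and let $K,\omega$ be as in Assumption 2. There are $c,C>0$, depending only on $K$, $T$ and $\omega(1)$, such that for all $N\ge2$ and $\rho\in(0,1]$,
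$$L_\omega(\rho)\ge C\log^2N\quad\Longrightarrow\quad\mathcal E_N\ge c\sqrt d\,\rho^3. \tag{5}$$
Moreover, the following hold as $N\to\infty$.

(i) If $L_\omega(r)/\log^2(1/r)\to0$ as $r\downarrow0$, then sMC has error at most $N^{-3/2+o(1)}$, uniformly in $U$.

(ii) If $L_\omega(r)/\log^2(1/r)\to\infty$ as $r\downarrow0$, then $\mathcal E_N\ge N^{-o(1)}$.

(iii) If $\omega(r)=L\max(r,r^\alpha)$ with $0<\alpha<1$, then $\mathcal E_N\ge c'\sqrt d\,(\log N)^{-6/(1-\alpha)}$, where $c'>0$ depends only on $K,L,T,\alpha$.

*Proof.* We place a small, stiff copy of the hard instance at the bottom of the potential. Take $V,t,\Lambda$ as in the proof of Theorem 7, so that (4) holds. Let $R=\max(4,\sqrt{3/K_\star})$ and $M=L_\star R$. By (4), we may choose $C$ so that the hypothesis in (5) implies
$$L_\omega(\rho)\ge4M\Lambda. \tag{6}$$

The function $g(x)=V(x)-K|x|^2/(2\Lambda)$ is convex, has minimum $g(0)=0$, and has an $L_\star$-Lipschitz gradient. Put
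$$\hat g(x)=\min_w\{g(w)+M|x-w|\}.$$
Then $\hat g$ is convex and $M$-Lipschitz. Its Legendre transform is that of $g$ restricted to a ball, and so is $L_\star^{-1}$-strongly convex. Hence $\nabla\hat g$ is $L_\star$-Lipschitz.

On $\{|x|\le R\}$ we have $|\nabla g|\le M$, so $\hat g=g$ there. For $|x|\ge R$, a minimizer satisfies $w=x$ or $|\nabla g(w)|=M$, and in both cases $|w|\ge R$. Since $V=U_\star$ on that region, $\hat g$ is non-random on $\{|x|\ge R\}$. Therefore $\hat g-V$ is non-random, and a query to $\hat g$ can be answered by one query to $V$.

Define the planar potential
$$U(x)=\tfrac K2|x|^2+\Lambda\rho^2\,\hat g(x/\rho).$$
It satisfies A.1 and A.3. It also satisfies A.2, because for $r=|x-y|$, (6) gives
$$|\nabla U(x)-\nabla U(y)|\le Kr+2M\Lambda\min(r,\rho)\le \tfrac12\omega(r)+\tfrac12L_\omega(\rho)\min(r,\rho)\le\omega(r).$$

Trajectories of $V$ that start in $B$ stay in $\{|x|<R\}$, and $U(x)=\Lambda\rho^2V(x/\rho)$ for $|x|\le R\rho$. Consequently,
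$$q^U_T(\rho x,\sqrt\Lambda\rho v)=\rho\,q^V_t(x,v)\qquad\text{for }(x,v)\in B .$$
This change of variables has Jacobian $\Lambda\rho^4$. On the image of $B$, the density of $\mu^U_{BG}$ is at least $K(2\pi)^{-2}e^{-3\Lambda\rho^2/2}$. By (6), $\Lambda\rho^2\le\omega(1)/(4M)$.

Proposition 6 now bounds the mean squared error below by $c\Lambda\rho^6\ge c(K/K_\star)\rho^6$. Taking independent blocks, as in Theorem 7, proves (5).

For (ii), apply (5) with $\rho=N^{-a}$, where $a>0$ is arbitrarily small. For (iii), take $\rho$ proportional to $(\log N)^{-2/(1-\alpha)}$. For (i), apply Lemma 8 and note that $\sqrt{L_h}=o(\log N)$. ∎

**Remark 10 (The Critical Modulus).** Suppose that $L_\omega(r)/\log^2(1/r)\to\Gamma\in(0,\infty)$. Lemma 8 shows that sMC has order at least $3/2-6T\sqrt\Gamma$. By (4), condition (6) holds for large $N$ with $\rho=N^{-C/(T\sqrt\Gamma)}$, where $C$ is absolute. So no integrator has order above $3C/(T\sqrt\Gamma)$. At the threshold, the best order therefore depends on the duration.

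## 3. Proofs

### 3.1. Construction of the Chaotic Potential

We modify the isotropic harmonic oscillator in two half-planes. Each visit to a half-plane twists the space of harmonic orbits, and we arrange for the two twists to have opposite signs. The result is a linked twist map in the sense of Burton and Easton [6] and Wojtkowski [22]. We analyze it by the invariant cone method [23].

For other smooth conservative systems with positive metric entropy, see Donnay and Liverani [9] and Berger and Turaev [1]. The additional difficulty here is to keep the potential convex. For this reason one of the twists is weak and has a square-root profile.

*Proof of Lemma 3.* The parameters are chosen in the order $\ell,m,\delta,\epsilon,m_1,\nu$.

**Step 1: Coordinates.** Identify $(x,v)$ with $z=x+iv\in\mathbb C^2$. The harmonic flow is $z\mapsto e^{-it}z$, and its orbits of energy $E$ form a sphere $\mathbb S_E$.

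Put $\mathsf s=1/10$ and $\mathsf c=\sqrt{1-\mathsf s^2}$. Consider the orthonormal frames
$$\mathbf a_1=(1,0),\quad\mathbf b_1=(0,-1)\qquad\text{and}\qquad\mathbf a_2=(-\mathsf c,\mathsf s),\quad\mathbf b_2=(-\mathsf s,-\mathsf c).$$
On $\mathbb S_E$, define $I_j=|\mathbf a_j\cdot z|^2/2$ and $\theta_j=\arg\big((\mathbf a_j\cdot z)/(\mathbf b_j\cdot z)\big)\in(-\pi,\pi]$. Both frames give the reduced symplectic form, so $dI_1\wedge d\theta_1=dI_2\wedge d\theta_2$.

Since $\mathbf a_2=-\mathsf c\mathbf a_1-\mathsf s\mathbf b_1$ and $\mathbf a_1=-\mathsf c\mathbf a_2-\mathsf s\mathbf b_2$, we have $I_2=G(I_1,\theta_1)$ and $I_1=G(I_2,\theta_2)$, where
$$G(I,\theta)=\mathsf c^2I+\mathsf s^2(E-I)+2\mathsf{cs}\sqrt{I(E-I)}\,\cos\theta .$$
Computing $dI_1\wedge dI_2$ in both charts gives
$$\Delta:=G_\theta(I_1,\theta_1)=-G_\theta(I_2,\theta_2).$$
Where $\Delta\ne0$, set $\beta_j=-(G_I/G_\theta)(I_j,\theta_j)$ and define the quadratic form
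$$Q=\frac{dI_1\,dI_2}{\Delta}=dI_1\,(d\theta_1-\beta_1dI_1)=-dI_2\,(d\theta_2-\beta_2dI_2). \tag{7}$$

Regard $\vartheta=|\theta_2|$ as a function of $(I_1,I_2,E)$. Then $\beta_2=\operatorname{sgn}(\theta_2)\,\partial_{I_2}\vartheta$. On the reference circle $\{E=1,\ I_1=1/2\}$,
$$\cos\vartheta=\frac{\mathsf c^2-\mathsf s^2}{2\mathsf{cs}}\cdot\frac{1/2-I_2}{\sqrt{I_2(1-I_2)}}.$$
The right side has negative derivative and equals $1$ at $I_0:=1/2-\mathsf{cs}>0.4$. Write $y=I_2-I_0$. On the reference circle, $y\ge0$, and near $y=0$ the function $\vartheta^2$ is smooth in $y$ with a simple zero.

We can therefore fix $\ell\in(0,1/100)$ such that, on this circle and for $0<y\le2\ell$,
$$0<\vartheta<\frac\pi2,\qquad 0<\partial_{I_2}\vartheta<\min\Big(\frac\vartheta y,\frac1{2\sqrt{\ell y}}\Big). \tag{8}$$

**Step 2: Prescribing delays.** Call $u\in C^\infty(\mathbb R)$ a *profile* if $u''>0$ and $u(x)=x^2/2$ on a neighborhood of $(-\infty,0]$. Let $X$ be the inverse of $u$ on $[0,\infty)$. At energy $I$, the motion in $u$ spends time $\pi+\tau(I)$ in $x>0$, where
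$$\tau(I)=\sqrt2\int_0^I\frac{X'(I')}{\sqrt{I-I'}}\,dI'-\pi .$$
We call $\tau$ the *delay* of $u$.

We use Abel inversion [16, §12]. For smooth $f$ vanishing near $0$, let
$$\mathcal Jf(I)=\frac1{\pi\sqrt2}\int_0^I\frac{f(I')}{\sqrt{I-I'}}\,dI' .$$
Then $(\mathcal Jf)'=\mathcal J(f')$ and $\|\mathcal Jf\|_{C^2[0,2]}\le\|f\|_{C^2[0,2]}$. By Fubini's theorem, replacing $X$ by $X+\mathcal Jf$ adds $f$ to the delay.

Suppose the new function has positive first derivative and negative second derivative on $(0,2]$. Then its inverse extends to a profile, which has the new delay on $(0,2]$.

**Step 3: The weak twist.** For $0<\delta\le\ell/16$, define a smoothed square root by
$$\sigma(y)=\frac1{\sqrt\ell}\int_0^1\big(y-\delta-\delta s\big)_+^{1/2}\,\chi'(s)\,ds .$$
It is smooth, vanishes for $y\le\delta$, and is strictly increasing afterwards. It satisfies $\sigma(y)\le\sqrt{y/\ell}$ for $y\ge0$, and it equals $1$ at some $y_1\in[\ell,2\ell]$. Differentiation under the integral gives
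$$\sigma'\ge\frac{\sigma}{2(y-\delta)}\quad(y>\delta),\qquad\sigma'\ge\frac1{2\sqrt{\ell y}}\quad(y\ge2\delta).$$

For an integer $m\ge2$, and with $\sigma=\sigma(I-I_0)$, put
$$\tau_2(I)=\frac{2\pi}m\,\chi(8I-1)\,(1-\sigma)\,\chi(2-2\sigma).$$
Thus $\tau_2=2\pi/m$ on $[1/4,I_0+\delta]$ and $\tau_2=0$ on $[I_0+y_1,\infty)$. Between these intervals $\tau_2'<0$, and
$$\frac{|\tau_2'|}{2\pi/m-\tau_2}\ge\frac1{2(y-\delta)}\ge\frac1y\quad(\delta<y\le2\delta),\qquad\frac{|\tau_2'|}{\tau_2}\ge\frac1{2\sqrt{\ell y}\,(1-\sigma)}\quad(2\delta\le y<y_1). \tag{9}$$

We claim that $\tau_2$ is the delay of a profile when $m$ is large, uniformly in $\delta$. Write $\tau_2=\frac{2\pi}m(f_\delta-\sigma)$. For $I\le I_0+\ell/4$ we have $\sigma\le1/2$, and hence $f_\delta=\chi(8I-1)$. For larger $I$ we have $y-2\delta\ge\ell/8$. So $f_\delta$ is bounded in $C^2[0,2]$ uniformly in $\delta$.

The remaining term has a favorable sign. The operator $\mathcal J$ maps $(I-b)_+^{1/2}$ to $(I-b)_+/(2\sqrt2)$. Hence $\mathcal J\sigma$ is convex, with slope in $[0,\ell^{-1/2}]$. It follows that $X_2=\sqrt{2I}+\mathcal J\tau_2$ satisfies, on $(0,2]$,
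$$X_2'\ge\tfrac12-C/m,\qquad X_2''\le-\tfrac18+C/m,\qquad X_2\le2+C/m,$$
with $C$ independent of $\delta$.

Fix $m>8C$. Then fix $\delta$ so small that $\vartheta<\pi/m$ on the reference circle for $y\le2\delta$. Step 2 gives a profile $u_2$ with delay $\tau_2$. It satisfies $u_2(x)=x^2/2$ for $x\le1/2$, and $X_2(2)\le3$.

**Step 4: The strong twist.** On $\mathbb S_E$ define
$$A_1=\{1/2<I_1<1/2+\epsilon\},\qquad A_2=\{\delta<y<y_1\},\qquad S=A_1\cap A_2 .$$
The inequalities (8) are strict on the compact interval $[\delta,y_1]$. By continuity, for all small $\epsilon$ and $|E-1|<\epsilon$, the set $S$ is non-empty and the following hold.

- **(E1)** The inequalities (8) hold on $S$.
- **(E2)** On $\overline{A_1}$ we have $I_2>0.3$, and $\vartheta<\pi/m$ wherever $y\le2\delta$.
- **(E3)** If $z,z'\in S$ have the same $I_j$, then $|\beta_j(z)-\beta_j(z')|\le C_1\operatorname{dist}(\theta_j(z)-\theta_j(z'),2\pi\mathbb Z)$. For $j=2$, also $|\vartheta(z)-\vartheta(z')|\le C_1\epsilon$.

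The constant $C_1$ is independent of $\epsilon$ and $E$, because $|\Delta|$ is uniformly bounded below on $S$.

The first ratio in (9) tends to infinity as $y\downarrow\delta$, and the second does so as $y\uparrow y_1$. On compact subintervals, $|\tau_2'|$ is bounded below. We can therefore fix $\epsilon<1/4$ so that, in addition:

- **(E4)** $C_1\epsilon<\pi/m$, and $|\tau_2'|>C_1\min(\tau_2,\ 2\pi/m-\tau_2,\ C_1\epsilon)$ on $A_2$.

Next we construct a profile $u_1$ whose delay satisfies
$$\tau_1(I)=(m_1-1)\pi+2\pi\chi\big((I-1/2)/\epsilon\big)\qquad\text{on }[1/8,2], \tag{10}$$
where $m_1$ is a large odd integer. Start with the profile $\bar u$ defined by
$$\bar u''(x)=1-(1-m_1^{-2})\chi(x/\nu-1).$$
For $x\ge2\nu$ it equals $(x-x_\nu)^2/(2m_1^2)+c_\nu$, where $x_\nu,c_\nu\to0$ as $\nu\to0$. For small $\nu$, its delay on $[1/16,2]$ is
$$\bar\tau(I)=\sqrt2\int_0^{2\nu}\frac{dx}{\sqrt{I-\bar u(x)}}+2m_1\arccos\frac{2\nu-x_\nu}{m_1\sqrt{2(I-c_\nu)}}-\pi .$$
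Hence $\bar\tau\to(m_1-1)\pi$ and $\bar X\to m_1\sqrt{2I}$ in $C^2[1/16,2]$ as $\nu\to0$.

Apply Step 2 with
$$f(I)=\chi(16I-1)\big((m_1-1)\pi-\bar\tau(I)\big)+2\pi\chi\big((I-1/2)/\epsilon\big).$$
This function vanishes on $[0,1/16]$. As $\nu\to0$, its $C^2$ norm tends to a limit that does not depend on $m_1$. Taking $m_1$ large and then $\nu<1/4$ small makes $\bar X+\mathcal Jf$ satisfy the two sign conditions. The resulting profile $u_1$ satisfies (10) and equals $x^2/2$ for $x\le\nu$.

**Step 5: The potential.** Let
$$U_0(x)=\tfrac12|x|^2+\sum_{j=1}^2\Big(u_j(\mathbf a_j\cdot x)-\tfrac12(\mathbf a_j\cdot x)^2\Big).$$
The half-planes $P_1=\{x_1\ge0\}$ and $P_2=\{\mathbf a_2\cdot x\ge1/2\}$ do not meet in the strip $\{|x_2|<5\}$. Near each point of the strip, therefore, $U_0=u_j(\mathbf a_j\cdot x)+\frac12(\mathbf b_j\cdot x)^2$ for some $j$. In particular, $\nabla^2U_0\succ0$ on the strip.

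The same formula and $X_2(2)\le3$ show that $\mathcal D=\{|x_2|<5,\ U_0\le2\}$ is compact and lies in $\{|x_2|\le2.3\}$. Choose $R_1$ so large that $g(x)=x_1^2/R_1^2+x_2^2/9$ is less than $1$ on $\mathcal D$. Set
$$U_\star=\chi(3-g)\,U_0+C_2\int_0^{g}\chi(s-1)\,ds .$$
The second term is convex, and the ellipse $\{g\le2\}$ lies in the strip. Outside this ellipse, the second term has Hessian $C_2\nabla^2g$, which dominates the Hessian of the first term if $C_2$ is large. Thus $\nabla^2U_\star$ is bounded above and below by positive constants.

Since $U_\star=U_0$ on $\{g\le1\}$, convexity gives $\{U_\star\le2\}=\mathcal D$. This proves (a).

**Step 6: The return map.** Fix $E$ with $|E-1|<\epsilon$. Identify the section $\{x_1=0,\ v_1>0\}\cap M_E$ with $\mathbb S_E\setminus\{I_1=0\}$.

The motion in $P_j$ separates. A visit to $P_j$ delays the $\mathbf a_j$-oscillator by $\tau_j(I_j)$ and leaves the $\mathbf b_j$-oscillator unchanged. It therefore acts on harmonic orbits by the area-preserving map
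$$F_j:(I_j,\theta_j)\mapsto(I_j,\theta_j+\tau_j(I_j)).$$

After leaving $P_1$, a trajectory with $I_2>1/8$ visits $P_2$ before it returns, because the part of its ellipse in $P_2$ lies in $\{x_1<0\}$. After leaving $P_2$, it reaches $P_1$ in time less than $\pi$, whereas a return to $P_2$ would take longer than $\pi$. For $I_2\le1/8$ we have $\tau_2=0$. Hence the return map to the section is $F=F_2\circ F_1$. The return times are bounded.

Next we describe the first return map $F_S$ of $F$ to $S$. Discard the null set of points that do not return infinitely often, or whose orbit, including half steps, meets $\partial A_1\cup\partial A_2$.

If $I_2>0.3$, then $\sqrt{I_1}\ge\mathsf c\sqrt{I_2}-\mathsf s\sqrt{E-I_2}$ gives $I_1>1/8$. By (10), $F_1$ is the identity near every such point outside $\overline{A_1}$. This applies in particular on $A_2\setminus\overline{A_1}$.

For a point of $A_1\setminus\overline{A_2}$ there are two cases.

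- If $y>y_1$, then $F_2$ is locally the identity.
- If $y<\delta$, then $F_2$ is locally the rotation by $2\pi/m$. By (E2), the first $m-1$ rotated images lie outside $\overline{A_1}$, where $F_1$ has no effect. The $m$-th rotation restores the point.

In both cases the point is unchanged at the next non-trivial application of $F_1$, and it has not visited $S$ in the meantime.

Consequently, near almost every $z\in S$ we have $F_S=F_2^{k_2}\circ F_1^{k_1}$ for some $k_1,k_2\ge1$, with
$$z'=F_1^{k_1}z\in S,\qquad z''=F_2^{k_2}z'\in S .$$

**Step 7: Growth of $Q$.** Let $w$ be a tangent vector at $z$, with images $w'$ at $z'$ and $w''$ at $z''$. By (7),
$$Q(w')=Q(w)+\alpha_1\,dI_1(w')^2,\qquad Q(w'')=Q(w')+\alpha_2\,dI_2(w')^2, \tag{11}$$
where
$$\alpha_1=k_1\tau_1'+\beta_1(z)-\beta_1(z'),\qquad\alpha_2=k_2|\tau_2'|+\beta_2(z'')-\beta_2(z').$$
We show that both coefficients are positive.

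By (E3), (10), (3) and (E4),
$$|\beta_1(z)-\beta_1(z')|\le C_1k_1\operatorname{dist}(\tau_1,2\pi\mathbb Z)\le\tfrac14C_1\epsilon\,k_1\tau_1'<k_1\tau_1'.$$
So $\alpha_1>0$.

For $\alpha_2$, write $\theta'=\theta_2(z')$ and $\theta''=\theta_2(z'')$. Then $\theta''-\theta'\equiv k_2\tau_2\pmod{2\pi}$. There are three cases.

*Case 1: $\theta'$ and $\theta''$ have the same sign.* Here $|\theta''-\theta'|\le C_1\epsilon<\pi/m$, so
$$|\theta''-\theta'|=\operatorname{dist}\big(k_2\tau_2,\tfrac{2\pi}m\mathbb Z\big)\le k_2\min(\tau_2,\ 2\pi/m-\tau_2).$$
Now (E3) and (E4) give $\alpha_2>0$.

*Case 2: $\theta'<0<\theta''$.* By (E1), $\beta_2(z')<0<\beta_2(z'')$, so $\alpha_2>0$.

*Case 3: $\theta''<0<\theta'$.* Put $\Theta=\theta'-\theta''\in(0,\pi)$. Then $k_2\tau_2+\Theta\in2\pi\mathbb Z$, and (E1) gives
$$\beta_2(z')-\beta_2(z'')<\min\big(\Theta/y,\ 1/\sqrt{\ell y}\big).$$
If $y\ge2\delta$, we use $k_2\tau_2\ge2\pi-\Theta>\pi$. By (9), $k_2|\tau_2'|>1/\sqrt{\ell y}$, so $\alpha_2>0$.

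If $y<2\delta$, then $\Theta<2\pi/m$ by (E2). The number $k_2(2\pi/m-\tau_2)-\Theta$ is a multiple of $2\pi/m$ and exceeds $-2\pi/m$, so it is non-negative. By (9), $k_2|\tau_2'|\ge\Theta/y$, and again $\alpha_2>0$.

**Step 8: Conclusion.** If $Q(w)>0$, then (11) and the inequality between arithmetic and geometric means give
$$Q(w'')-Q(w)\ge2\sqrt{\alpha_1\alpha_2}\,|\Delta(z')|\,Q(w')\ge2\sqrt{\alpha_1\alpha_2}\,|\Delta(z')|\,Q(w).$$
Each return to $S$ thus multiplies $Q$ by at least a measurable function of $z$ that exceeds one. By Birkhoff's theorem for $F_S$, almost everywhere $Q$ grows exponentially in the number of returns. Return times to $S$ are integrable by Kac's lemma, so the growth is exponential in time as well.

On $S$ we have $Q(w)\le C|w|^2$, and the flow is uniformly transverse to the section. Hence the flow has a positive Lyapunov exponent on almost every orbit through $S$.

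Finally, fix a point $z\in S$ as in Step 6, and let $a$ be its flow time to $z''$. Both points lie in $B$. Near $z$ in $M_E$, the function $I_1\circ\varphi_a$ equals $I_1\circ F_S$ composed with the projection to $\mathbb S_E$.

The Hamiltonian vector field of $I_1$ projects to $w=-\partial_{\theta_1}$. For this vector, $Q(w)=dI_1(w')=0$ and $dI_2(w')=-\Delta(z')\ne0$. By (11), $Q(w'')>0$, and so $dI_1(w'')\ne0$. This says that $\{I_1,I_1\circ\varphi_a\}(z)\ne0$. A small neighborhood of $z$ in $M_E$ serves as $O_E$. ∎

### 3.2. Proof of Sensitivity to a Phase Shift

We use two classical theorems; see [18, 20].

- *Pesin's formula.* Suppose a $C^2$ diffeomorphism of a compact manifold preserves an absolutely continuous probability measure. Then its entropy is the integral of the sum of its positive Lyapunov exponents.
- *The Shannon-McMillan-Breiman theorem.* Let $f$ preserve a probability measure $\lambda$, and let $\mathcal P$ be a finite partition. Let $\mathcal P_n(z)$ be the atom of $\bigvee_{k=0}^{n-1}f^{-k}\mathcal P$ that contains $z$. Then $-n^{-1}\log\lambda(\mathcal P_n(z))$ converges almost everywhere to an invariant function, whose integral is the entropy of $(f,\mathcal P)$.

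The counting argument in Step 1 follows Katok [14].

*Proof of Lemma 4.* Fix $E$ with $|E-1|<\epsilon$, and let $f=\varphi_1$ on $M_E$. Choose a non-empty open set $O$ with $\overline O\subset O_E$, and put $\Omega=\bigcup_{k\in\mathbb Z}f^kO$.

**Step 1: Typical $D_n$-balls are exponentially small.** By Lemma 3 and Pesin's formula, $f$ has positive entropy for the normalized restriction of $\lambda_E$ to $\Omega$. Hence there are a finite partition $\mathcal P$ of $\Omega$, a number $\gamma_E>0$, and an invariant set $\Omega_1\subset\Omega$ of positive measure on which
$$\lim_{n}-n^{-1}\log\lambda_E(\mathcal P_n(z))>6\gamma_E .$$

Choose $\kappa>0$ so small that, for large $n$, a Hamming ball of radius $3\kappa n$ in $\mathcal P^n$ contains at most $e^{\gamma_En}$ words. Choose a compact subset of each atom of $\mathcal P$, so that their union $\mathcal K$ satisfies $\lambda_E(\Omega\setminus\mathcal K)<\kappa\lambda_E(\Omega_1)$. By Birkhoff's theorem, there is an invariant set $\Omega_2\subset\Omega_1$ of positive measure whose orbits lie outside $\mathcal K$ with frequency less than $\kappa$. By the definition of $\Omega$, we have $\lambda_E(\Omega_2\cap O)>0$.

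Let $\mathcal G_n$ consist of the points $z\in\Omega_2$ such that

- $\lambda_E(\mathcal P_n(f^nz))\le e^{-5\gamma_En}$, and
- at most $\kappa n$ of the points $f^nz,\dots,f^{2n-1}z$ lie outside $\mathcal K$.

Since $f^n$ preserves $\lambda_E$ and $\Omega_2$, we have $\lambda_E(\Omega_2\setminus\mathcal G_n)\to0$.

The function $\varrho(z,z')=\int_0^1|q_t(z)-q_t(z')|\,dt$ is a continuous metric on $M_E$, and
$$D_n(z,z')=\frac1n\sum_{k=n}^{2n-1}\varrho(f^kz,f^kz').$$
The chosen compact sets are at mutual $\varrho$-distance at least some $\varrho_0>0$. Suppose two points of $\mathcal G_n$ are within $D_n$-distance $\kappa\varrho_0$. Then their $\mathcal P$-names on $[n,2n)$ differ in at most $3\kappa n$ places. Therefore, for large $n$ and every $z\in M_E$,
$$\lambda_E\{z'\in\mathcal G_n:\ D_n(z,z')\le\kappa\varrho_0/2\}\le e^{-4\gamma_En}. \tag{12}$$

**Step 2: Phase shifts leave these balls.** For small $s=(s_1,s_2,s_3)$, put
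$$\Psi_s=\varphi_{s_3}\circ(\varphi_{-a}\circ\psi_{s_2}\circ\varphi_a)\circ\psi_{s_1}.$$
The three factors are the flows of $H$, $I_1\circ\varphi_a$ and $I_1$. Since $H=|z|^2/2$ on $B$, they preserve $M_E$ and $\lambda_E$ near $\overline O$.

Their vector fields are linearly independent on $\overline O$. Indeed, the last two have non-zero symplectic product, while the first is non-zero and symplectically orthogonal to both.

Let $0<\gamma\le\gamma_E$ and $b=e^{-\gamma n}$, and let $s$ be uniform on $[0,b]^3$. For large $n$, the inverse function theorem shows that $\Psi_sz$ has density at most $Cb^{-3}$ with respect to $\lambda_E$, uniformly in $z\in O$. By (12),
$$P\big(\Psi_sz\in\mathcal G_n,\ D_n(z,\Psi_sz)\le\kappa\varrho_0/2\big)\le Ce^{-\gamma_En}.$$

On the other hand, $\Psi_s$ preserves $\lambda_E$, and $\Psi_s(O)$ contains any given compact subset of $O$ once $b$ is small. So
$$\int_OP(\Psi_sz\in\mathcal G_n)\,\lambda_E(dz)\ge\lambda_E(\Omega_2\cap O)-o(1).$$
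Combining the last two displays gives
$$\liminf_n\ b^{-3}\int_{[0,b]^3}\int_O D_n(z,\Psi_sz)\,\lambda_E(dz)\,ds>0. \tag{13}$$

**Step 3: Reduction to one shift.** Define
$$\Phi_n(E,\gamma)=\frac1b\int_0^b\int_{B\cap M_E}D_n(z,\psi_sz)\,\lambda_E(dz)\,ds .$$
Positions and velocities are bounded on $M_E$. Hence, for $z,z'\in M_E$,
$$D_n(z,\varphi_{s_3}z)\le Cb,\qquad D_n(\varphi_{-a}z,\varphi_{-a}z')\le D_n(z,z')+Ca/n .$$
With $\hat z=\varphi_a\psi_{s_1}z$, the triangle inequality gives
$$D_n(z,\Psi_sz)\le D_n(z,\psi_{s_1}z)+D_n(\hat z,\psi_{s_2}\hat z)+o(1).$$
The map $z\mapsto\hat z$ preserves $\lambda_E$ and sends $O$ into $B$. Thus (13) implies $\liminf_n\Phi_n(E,\gamma)>0$ for every $\gamma\le\gamma_E$.

This holds for each $E$ in an interval. So a single $\gamma\in\{1,1/2,1/3,\dots\}$ works for a set of energies of positive Lebesgue measure. Integrate over $E$ and apply Fatou's lemma. ∎

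### 3.3. Construction of the Hidden Phase Shift

The period of a one-dimensional well depends only on its width at each height [16, §12]. We shear the well along the first coordinate in a way that preserves these widths.

*Proof of Lemma 5.* Let $r>0$ be small. Draw $x_0\sim\operatorname{Uniform}(\nu/2,3\nu/4)$ and $\eta\sim\operatorname{Uniform}(0,1)$ independently. Define the even, non-negative function
$$\phi(x)=\eta\,r^3\,\chi'\big((|x|-x_0)/r\big),\qquad x\in\mathbb R.$$
The map $x\mapsto x+\phi(x)$ is a diffeomorphism. It is $O(r)$-close to the identity in $C^2$, and it equals the identity outside $\{x_0\le|x|\le x_0+r\}$.

Define $\tilde u$ by $\tilde u(x+\phi(x))=x^2/2$, and put
$$W(x_1,x_2)=\big(\tilde u(x_1)-x_1^2/2\big)\,\chi(3-|x_2|).$$
Then $\|W\|_{C^2}\le Cr$, and $P(x\in\operatorname{supp}W)\le4r/\nu$ for every $x$.

A perturbed trajectory that starts in $B$ stays in $\{U_\star<2\}$. By Lemma 3(a), while it is in the strip $\{|x_1|\le\nu\}$ it moves in the separable potential $\tilde u(x_1)+x_2^2/2$. Suppose the first coordinate has energy $I>\nu^2/2$. Its travel time between two points $x'<x''$ of $[-\nu,\nu]\setminus\operatorname{supp}\phi$ is
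$$\int_{x'}^{x''}\frac{1+\phi'(x)}{\sqrt{2I-x^2}}\,dx . \tag{14}$$

Since $\phi'$ is odd, a full crossing of the strip takes the same time with or without $W$, and ends in the same state. Moreover, every entry from outside leads to a full crossing. Indeed, a point with $|x_1|=\nu$ and $v_1=0$ is a strict local maximum of $|x_1|$ along the trajectory, so it cannot be reached from outside.

A trajectory from $z\in B$ begins with a partial crossing, in which it meets only the right half of $\operatorname{supp}\phi$. By (14) and integration by parts, the perturbation makes it reach $x_1=\nu$ earlier by
$$s=\int_0^\nu\frac{x\,\phi(x)}{(2I_1(z)-x^2)^{3/2}}\,dx=\eta\,s_*(z,x_0),\qquad c_3r^4\le s_*\le C_3r^4 .$$
The bounds hold because $\int_0^\nu\phi=\eta r^4$ and $1/4<2I_1<3$ on $B$.

The unperturbed trajectory from $\psi_sz$ reaches $x_1=\nu$ at the same time and in the same state. From then on, the two trajectories coincide whenever they are outside the strip. Each passage through the strip lasts less than $\pi$. During a passage they differ by at most $Cr$, by Grönwall's inequality.

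Choose $r$ so that $c_3r^4=b$. Given $x_0$, the variable $s$ is uniform on $[0,s_*]$. Its law therefore dominates $(c_3/C_3)\operatorname{Uniform}(0,b)$. ∎

### 3.4. Proof of $L^2$-Accuracy of sMC for a General Modulus

Because (1) is of second order, only the square root of the Lipschitz constant enters the exponent. This is exploited through weighted norms in [5], and with logarithmic weights in kinetic theory [11].

*Proof of Lemma 8.* Assumption 2 gives $\omega(r)\le L_h(r+h^2)$ for all $r>0$. Fix $z$, write $F_t=-\nabla U(q^U_t)$, and put $M_0=1+\sup_t|p^U_t|+\sup_t|F_t|$. Then $|F_s-F_t|\le L_hM_0h$ whenever $|s-t|\le h$.

Define
$$Z_k=\tilde Q_k-q^U_{kh},\qquad Y_k=\tilde P_k-p^U_{kh},\qquad a_k=\sqrt{L_h}\,|Z_k|+|Y_k|,\qquad R_k=\tilde F_k-F_{\mathcal U_k}.$$
Since $\sqrt{L_h}\,h\le1$,
$$|R_k|\le L_h\big(|Z_k|+h|Y_k|+M_0h^2\big)\le\sqrt{L_h}\,a_k+L_hM_0h^2 .$$

The errors satisfy
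$$Y_{k+1}=Y_k+hR_k+\xi_k,\qquad Z_{k+1}=Z_k+hY_k+\tfrac{h^2}2R_k+\zeta_k,$$
where $|\zeta_k|\le L_hM_0h^3/2$ and
$$\xi_k=hF_{\mathcal U_k}-\int_{kh}^{(k+1)h}F_t\,dt .$$
The $\xi_k$ are independent, centered, and bounded by $L_hM_0h^2$. By Doob's inequality, $\Xi=\max_{k\le N}|\sum_{i<k}\xi_i|$ has $L^2$ norm at most $2\sqrt T\,L_hM_0h^{3/2}$.

Summing the recursions gives
$$a_k\le\Xi+\tfrac12\big(3+\sqrt{L_h}\big)TL_hM_0h^2+\tfrac52\sqrt{L_h}\,h\sum_{i<k}a_i .$$
Since $L_h\ge2K$, we have $\sqrt T+T+\sqrt{L_h}\,T\le Ce^{\sqrt{L_h}T/2}$. The discrete Grönwall inequality now yields
$$\big(E|Z_N|^2\big)^{1/2}\le CM_0\sqrt{L_h}\;e^{3\sqrt{L_h}T}h^{3/2}.$$

It remains to average over $z$. Conservation of energy gives $K|q^U_t|^2+|p^U_t|^2\le2H^U(z)$, and A.1–A.2 give $|F_t|\le\omega(1)(1+|q^U_t|)$. Hence $M_0^2\le C(1+H^U(z))$. By convexity, $U(x)\le x\cdot\nabla U(x)$, and the right side has mean $d$ under $\mu$. So the mean of $M_0^2$ under $\mu^U_{BG}$ is at most $Cd$. ∎
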